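# Off-Policy Evaluation inside the Bandit Loop: The Price of Batch Updates and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm chooses each behavior policy from earlier results, so its log is not a sample from a fixed design. This paper asks whether *off-policy evaluation* (OPE) can still be as accurate as if the realized behavior policies had been fixed in advance. The answer depends on what the algorithm reads. If it reads the log, then $M\ge3$ batches in a $d$-dimensional linear reward model can inflate the error of every estimator by a factor of order $\sqrt{dM}$, and this order is sharp. We construct an estimator for which the inflation is only polylogarithmic, provided that the algorithm reads the output of the estimator instead of the log. Given the covariate distribution, the guarantee holds for every update rule and every bounded convex reward model, including the fully nonparametric one, and it covers adaptively chosen evaluation policies. It requires no convergence of the behavior policy, no overlap within a batch, and no bound on the importance weights. As an application, a plain upper confidence bound rule attains nearly optimal regret over any finite policy class.

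## 1 Introduction

In applications such as advertising, policy evaluation is one step of a loop. A policy is deployed for a batch of periods, candidate policies are evaluated from the accumulated log, and the results determine the next deployment. Both the behavior policies and the evaluation policies therefore depend on the data. Standard OPE theory allows neither dependence.

Existing treatments of the first dependence fall into three groups.

- **(a)** One can assume or enforce that the design stabilizes, so that fixed-design theory applies in the limit (Lai & Wei, 1982; Shen et al., 2026; Halder et al., 2026).
- **(b)** One can reweight per-period scores (Hadad et al., 2021; Zhan et al., 2021; Bibaut et al., 2021).
- **(c)** One can estimate within each batch and combine the results (Zhang et al., 2020; Kato & Kaneko, 2020).

The first group restricts the update rule. The other two rely on coverage supplied by single periods or batches, which can be much worse than the coverage of the whole log.

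Kato & Kaneko (2020) sought an estimator that combines all batches efficiently, tolerates deficient support, and does not need the policy to converge. This paper studies a strong form of that goal. Our benchmark is the minimax error of the *nonadaptive* experiment that uses the same behavior policies, and we ask for this accuracy at every step of the loop.

We make three contributions.

1. We construct an estimator that meets the benchmark up to a factor $O\big(\log^{3/2}T\,\sqrt{\log(kT/\delta)}\big)$, with probability $1-\delta$, for $k$ adaptively chosen evaluations during $T$ periods (Theorem 2). The bandit may use the estimates in any way, but it may not read the log. The factor involves neither the number of batches nor the dimension of the model.
2. We determine the price of reading the log in linear models. It is of order $\sqrt{dM}$, even when the statistician knows the algorithm (Theorem 3). Thus the restriction in the first result cannot be removed.
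3. We show that the restriction costs only logarithmic factors in worst-case regret (Corollary 3).

## 2 Problem Setting

This section describes the data, the benchmark, and two ways of updating a policy.

### 2.1 Data-Generating Process

The covariate space $\mathcal X$ and the action space $\mathcal A$ are standard Borel spaces. The periods $t=1,\dots,T$ are divided into batches. The behavior policy $\pi_t$ is chosen at the start of a batch and is constant within it. Given the past, the observations in a batch are i.i.d. with

$$(X_t,A_t,Y_t)\sim p(x)\,\pi_t(a\mid x)\,p(y\mid a,x).$$

Let $f^*(x,a)=\mathbb E[Y\mid X=x,A=a]$. The behavior policies are known to the evaluator.

### 2.2 Off-Policy Evaluation

For a policy $\pi$ and a bounded function $f$, let $R_f(\pi)$ be the mean of $f(X,A)$ under $p\otimes\pi$. The target is $R(\pi^{\mathrm e})=R_{f^*}(\pi^{\mathrm e})$ for an evaluation policy $\pi^{\mathrm e}$.

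**Assumption 1.** The covariate distribution $p(x)$ is known.

**Assumption 2.** The function $f^*$ belongs to a known convex class $\mathcal F$ of measurable functions with values in $[-1,1]$. Moreover, $\mathbb E[e^{u(Y-f^*(x,a))}\mid x,a]\le e^{u^2/2}$ for all $u,x,a$.

Assumption 1 holds when users are drawn from a known population, and it is vacuous when there are no covariates. In Assumption 2, $\mathcal F$ may contain all measurable functions bounded by one. The assumption then holds whenever $|Y|\le1$.

**Notations:** The *pooled design* is the measure $N_t=\sum_{s\le t}p\otimes\pi_s$. We write $\langle g,h\rangle_t=\int gh\,dN_t$ and $\|g\|_t^2=\langle g,g\rangle_t$. Our benchmark is the modulus of continuity

$$\omega_t(\pi)=\sup\{R_f(\pi)-R_{f'}(\pi):\ f,f'\in\mathcal F,\ \|f-f'\|_t\le1\}.$$

It is random, because it is computed from the policies that were actually deployed. All rules for choosing policies and weights are taken to be measurable.

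**Remark 1 (Fixed-Design Lower Bound).** Suppose that the behavior policies are fixed in advance and the noise is standard normal. Take a pair $f,f'$ that attains at least two thirds of the supremum. The two laws of the log have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. Every estimator therefore errs by at least $\omega_t(\pi)/3$, with probability at least $1/4$, under one of them. Conversely, the weight in Lemma 1 below gives a linear estimator with root mean squared error at most $\sqrt2\,\omega_t(\pi)$. So $\omega_t$ is the fixed-design minimax error up to constants, as in Donoho (1994).

### 2.3 Patterns of Policy Update

We call the bandit algorithm, together with any analysts who guide it, the *user*. We distinguish two patterns by the information that the user has.

Under a **raw update**, the next behavior policy may be any function of the log.

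Under a **mediated update**, the evaluator holds the log. Between batches, the user may submit evaluation policies one at a time, and it receives each estimate immediately. There are at most $k$ submissions in total. The behavior policies, batch lengths, submissions, and stopping time may depend arbitrarily on everything the evaluator has published. They may also depend on independent randomness, and even on $f^*$.

### 2.4 Related Work

For nonadaptive loggers, importance weighting with the pooled policy goes back to Veach & Guibas (1995), and Kallus et al. (2021) derive the efficiency bound. For raw updates in every period, self-normalized bounds lose a factor of order $\sqrt{d\log T}$ (Abbasi-Yadkori et al., 2011). Lattimore (2023), Khamaru et al. (2021), and Lin et al. (2023) show that dimension-dependent losses are unavoidable. Theorem 3 gives the dependence on the number of batches. Its proof uses the idea, from an example of Lai & Wei (1982), of shifting the design by a running estimate.

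Restricting the information available to a bandit is not new. Auer (2002) builds independent subsamples into a particular elimination algorithm, and Neel & Roth (2018) control the bias of adaptive sampling by differential privacy. For arbitrary update rules, one can reserve a fresh part of every batch for each later update, but this loses a factor $\sqrt M$.

Adaptive data analysis studies adaptively chosen queries to a *fixed* i.i.d. sample (Dwork et al., 2015; Bassily et al., 2016). Huh (2026) treats distributions that are dense with respect to a known one, and Gribelyuk et al. (2026) address the optimal sample complexity for bounded queries. We borrow two ideas from this area. One is to change a model only when a query exposes an error (Hardt & Rothblum, 2010). The other is to take a union bound over the possible records of such changes (Dwork et al., 2015; Blum & Hardt, 2015).

We claim no novelty for the special case of a fixed logger and bounded weights. In our problem, the answers also determine the law of all later observations, and each answer must be accurate on its own scale with only a second-moment bound on its weight. We know of no earlier estimator with a polylogarithmic loss in this setting.

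## 3 OPE under Mediated Update

This section presents the estimator and its guarantee.

### 3.1 Strategy for OPE

We split every batch evenly into about $\log_2T$ folds. A reward model is fitted to fold 1, and it is changed only when a submission exposes a large discrepancy. Each change reveals a few bits about fold 1, so the user can gradually overfit that fold.

The overfitting is limited by the number of bits revealed. It can therefore be learned from fold 2, using fewer changes than before. The overfitting of fold 2 is learned from fold 3, and so on. The bound on the number of changes halves at each link of this chain, so the last fold causes no change at all. It behaves like a fresh sample from the realized design and certifies every answer.

Unbounded weights create a further difficulty: the user may locate individual observations and concentrate a weight on them. We therefore stop using a fold wherever its correction becomes large, and we pass those points to the next link.

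### 3.2 Estimator for OPE

Fix $T\ge2$, $k\ge1$, and $\delta\in(0,1)$, and set

$$L=\lceil\log_2T\rceil,\qquad n=\lfloor T/L\rfloor,\qquad \Lambda=\log(24kT/\delta),\qquad H=200 .$$

We assume that every batch length is a multiple of $L$; see Remark 2. The log then consists of at most $n$ *blocks* of $L$ periods, and block $i$ has a single policy $\pi^{(i)}$. *Fold* $\ell$ consists of the $\ell$-th observation $(X_{i\ell},A_{i\ell},Y_{i\ell})$ of each block.

Let $\mathcal Z=\{1,\dots,n\}\times\mathcal X\times\mathcal A$. For a function $h$ on $\mathcal Z$, define

$$\nu(h)=\sum_i\int h(i,x,a)\,d(p\otimes\pi^{(i)}),\qquad \xi_\ell(h)=\sum_i h(i,X_{i\ell},A_{i\ell})\,Y_{i\ell},$$

where the sums run over completed blocks. Put $\xi_0=0$. The measure $\nu$ is known by Assumption 1, and its mass is at most $n$.

The evaluator stores corrections $m_1,\dots,m_L:\mathcal Z\to\mathbb R$ and a function $\lambda:\mathcal Z\to\{0,\dots,L\}$. Fold $\ell$ is in use at $z$ if $\lambda(z)<\ell$. All these functions start at zero and are carried from one submission to the next. The reward model and the residual of *link* $\ell$ are

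$$\hat f=\sum_{\ell=1}^L m_\ell\,\mathbb 1[\lambda<\ell],$$

$$\rho_\ell(q)=\xi_\ell\big(q\,\mathbb 1[\lambda<\ell]\big)-\xi_{\ell-1}\big(q\,\mathbb 1[\lambda<\ell-1]\big)-\nu\big(m_\ell\, q\,\mathbb 1[\lambda<\ell]\big).$$

The residuals telescope:

$$\sum_{\ell=1}^L\rho_\ell(q)=\xi_L\big(q\,\mathbb 1[\lambda<L]\big)-\nu(\hat fq).\tag{1}$$

We first estimate $\langle g,f^*\rangle_t$ for a submitted *weight* $g\in L^2(N_t)$. Section 3.4 converts an evaluation policy into a weight.

> **Algorithm 1 (Chained direct method, CDM).**
>
> **Input:** a weight $g$, submitted after period $t$. If $\|g\|_t=0$, output $0$.
>
> 1. Let $\tilde q(i,x,a)=\sqrt{L\Lambda}\,g(x,a)/\|g\|_t$ on completed blocks, and $\tilde q=0$ on the others. Let $q=\tilde q\,\mathbb 1[|\tilde q|\le1]$.
> 2. *Sweep.* Check $\ell=1,\dots,L$ in order. At the first $\ell$ with $|\rho_\ell(q)|>H^2\Lambda/4$, *update* link $\ell$:
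>    - replace $m_\ell$ by $m_\ell+\operatorname{sign}(\rho_\ell(q))\,q\,\mathbb 1[\lambda<\ell]$;
>    - then replace $\lambda$ by $\max(\lambda,\ell)$ on the set $\{|m_\ell|>H-1\}$.
> 3. Repeat Step 2 until a sweep makes no update.
>
> **Output:** $\widehat Q(g)=\sqrt{L/\Lambda}\;\|g\|_t\;\nu(\hat fq)$.

The evaluator may also publish $m_1,\dots,m_L$ and $\lambda$, and hence the whole model $\hat f$. It does not publish the residuals. If the total number of updates reaches $n$, the run is aborted.

### 3.3 Finite-Sample Properties

Let $\Gamma=2\cdot10^4\,L^{3/2}\Lambda^{1/2}$. We have not optimized the constant.

**Theorem 1 (Accuracy for Adaptively Chosen Weights).** Suppose that Assumptions 1 and 2 hold and that the update is mediated by Algorithm 1. For every user, with probability at least $1-\delta$, the run is not aborted and every submitted weight satisfies

$$\big|\widehat Q(g)-\langle g,f^*\rangle_t\big|\le\Gamma\,\|g\|_t,$$

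where $t$ is the time of its submission.

Appendix B contains the proof.

### 3.4 Weight of the Proposed Estimator

The following duality is classical (Donoho, 1994). We prove the form that we need.

**Lemma 1.** For every policy $\pi$ and every pooled design $N_t$, there are $c\in\mathbb R$ and $g\in L^2(N_t)$ such that

$$\sup_{f\in\mathcal F}\big|R_f(\pi)-c-\langle g,f\rangle_t\big|+\|g\|_t\le\omega_t(\pi).$$

*Proof.* The set $\mathcal H=\mathcal F-\mathcal F$ is convex and symmetric. Let $|\cdot|_{\mathcal H}$ be its gauge on its span $V$. Give $V\times L^2(N_t)$ the seminorm $\max(|h|_{\mathcal H},\|h'\|_t)$. On the diagonal, the functional $(h,h)\mapsto R_h(\pi)$ is bounded by $\omega_t(\pi)$ times this seminorm.

By the Hahn–Banach theorem, it has an extension $\psi(h)+\langle g,h'\rangle_t$ with the same bound. Hence $\sup_{\mathcal H}\psi+\|g\|_t\le\omega_t(\pi)$, where $\psi(h)=R_h(\pi)-\langle g,h\rangle_t$. Take $c=R_{f_0}(\pi)-\langle g,f_0\rangle_t$ for any $f_0\in\mathcal F$. ∎

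When $\pi^{\mathrm e}$ is submitted after period $t$, the evaluator takes $(c,g)$ from Lemma 1 and publishes

$$\widehat R^{\mathrm{CDM}}_t(\pi^{\mathrm e})=c+\widehat Q(g).$$

**Theorem 2 (Fixed-Design Accuracy of the CDM Estimator).** Under the conditions of Theorem 1, with probability at least $1-\delta$, all submitted evaluation policies satisfy

$$\big|\widehat R^{\mathrm{CDM}}_t(\pi^{\mathrm e})-R(\pi^{\mathrm e})\big|\le\Gamma\,\omega_t(\pi^{\mathrm e}).$$

*Proof.* The pair $(c,g)$ depends only on $\pi^{\mathrm e}$ and the deployed policies, so Theorem 1 applies. The error is at most $(\omega_t(\pi^{\mathrm e})-\|g\|_t)+\Gamma\|g\|_t\le\Gamma\omega_t(\pi^{\mathrm e})$. ∎

The right-hand side is known to the evaluator, so Theorem 2 gives simultaneous confidence intervals on which the user is free to act. The dependence on $k$ is $\sqrt{\log k}$, as in the union bound for $k$ policies specified in advance.

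**Remark 2 (Batch Length).** It suffices that every batch has at least $L$ periods. Discarding the remainder modulo $L$ keeps at least half of each batch. By convexity of $\mathcal F$, this multiplies $\omega_t$ by at most $\sqrt2$. The policy can thus be updated every $\lceil\log_2T\rceil$ periods.

**Remark 3 (Necessity of Assumption 1).** Take two actions with rewards $1$ and $0$, logged uniformly. Then $R(\pi)=\mathbb E[\pi(1\mid X)]$ is an arbitrary statistical query, and $\omega_T(\pi)\le\sqrt{2/T}$. Steinke & Ullman (2015, Theorem 1.2) show that no procedure with $T$ samples from an unknown distribution of dimension $O(T^2)$ can answer $O(T^2)$ adaptive queries to constant accuracy. So Theorem 2 fails for every estimator if $p(x)$ is entirely unknown.

## 4 Deficient Support Problem

Theorem 2 involves the behavior policies only through their sum. We spell out two consequences.

First, let $\mathcal A=\{1,\dots,K\}$, and let $\mathcal F$ contain all measurable functions bounded by one. Write $N_t(a\mid x)=\sum_{s\le t}\pi_s(a\mid x)$ and, with $0/0=0$,

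$$\sigma_t^2(\pi)=\mathbb E_{X\sim p}\Bigg[\sum_{a=1}^K\frac{\pi(a\mid X)^2}{N_t(a\mid X)}\Bigg].$$

For unit noise variance and known $p(x)$, this is the usual efficient variance for nonadaptive loggers (cf. Kallus et al., 2021).

**Corollary 1 (No Reward Model).** On the event of Theorem 2, every error is at most $\Gamma\sigma_t(\pi^{\mathrm e})$.

*Proof.* The Cauchy–Schwarz inequality gives $R_h(\pi)\le\sigma_t(\pi)\|h\|_t$ whenever $\sigma_t(\pi)$ is finite. Hence $\omega_t\le\sigma_t$. ∎

In particular, the error is of order $T^{-1/2}$, up to logarithms, whenever $T\sigma_T^2(\pi^{\mathrm e})$ is bounded. Every behavior policy may be deterministic, and an action may be tried on different, adaptively chosen covariates in different batches. In comparison, Kato & Kaneko (2020) require, for each action, one batch that covers it with bounded weights.

Second, suppose that there are no covariates, and let $\mathcal F=\{a\mapsto\langle\theta,\phi(a)\rangle:\|\theta\|\le1\}$ for features $\phi(a)$ in the unit ball of a Hilbert space. Put $G_t=\int\phi\otimes\phi\,dN_t$.

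**Corollary 2 (Linear and Kernel Models).** On the event of Theorem 2, the error for every submitted action $a$ is at most $\sqrt5\,\Gamma\,\|\phi(a)\|_{(G_t+I)^{-1}}$.

*Proof.* A parameter difference $\theta$ in the definition of $\omega_t$ satisfies $\langle\theta,(G_t+I)\theta\rangle\le1+4$. Apply the Cauchy–Schwarz inequality. ∎

This width has no factor depending on the dimension or the information gain. Vakili et al. (2021) asked whether such widths hold for kernel regression under adaptive sampling. In general they do not under raw updates (Lattimore, 2023). Corollary 2 provides them under mediated updates.

## 5 OPE under Raw Update

We now show what is lost when the user reads the log.

**Theorem 3 (Price of $M$ Batches).**

**(i)** Suppose that Assumptions 1 and 2 hold and that $\mathcal F$ lies in a $d$-dimensional linear space of bounded functions. There is an estimator such that, for every raw update rule with $M$ batches, with probability at least $1-\delta$,

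$$\big|\widehat R(\pi^{\mathrm e})-R(\pi^{\mathrm e})\big|\le\sqrt{2dM/\delta}\;\omega_T(\pi^{\mathrm e})\qquad\text{for all }\pi^{\mathrm e}.$$

**(ii)** There are absolute constants $c_0,C>0$ with the following property. Let $d\ge3$, $M\ge3$, and $J\ge C\log d$ be integers. There exist a covariate distribution, a class $\mathcal F$ as in (i), an evaluation policy $\pi^{\mathrm e}$, and one deterministic raw update rule with $M$ batches and $T\le dJ2^M$ periods, such that under standard normal noise every estimator satisfies

$$\sup_{f^*\in\mathcal F}\mathbb P\Big(\big|\widehat R-R(\pi^{\mathrm e})\big|\ge c_0\sqrt{dM}\;\omega_T(\pi^{\mathrm e})\Big)\ge\frac13 .$$

The estimator may use the whole log and may know the update rule.

Appendix C contains the proof. Part (ii) covers all $M$ up to about $\log_2(T/(d\log d))$. With $M=3$, it allows $d$ of order $T/\log T$. Thus three raw batches can cost a factor polynomial in $T$ for a single prespecified policy, whereas $T/\log T$ mediated batches cost only logarithms.

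The rule in (ii) uses only the counts and average rewards for each covariate value in each batch. So withholding the log is not enough by itself. If the evaluator publishes these ordinary summaries, no later analysis can recover the lost accuracy.

## 6 Off-Policy Learning

A mediated bandit can still learn at nearly the optimal rate. Consider the setting of Corollary 1 with $T=nL$ and a finite policy class $\Pi$. Play the $K$ actions in turn during the first $K$ blocks. Before each later block, submit all of $\Pi$ and deploy a maximizer of

$$\widehat R_t^{\mathrm{CDM}}(\pi)+\Gamma\sigma_t(\pi),$$

where $\Gamma$ is computed with $k=T|\Pi|$. Optimism with pooled importance weights was proposed by Papini et al. (2019).

**Corollary 3 (Regret).** With probability at least $1-\delta$,

$$\sum_{t=1}^T\Big(\max_{\pi\in\Pi}R(\pi)-R(\pi_t)\Big)\le2KL+2\Gamma\sqrt{2KT\log T}.$$

*Proof.* The first $K$ blocks cost at most $2KL$. By Corollary 1, each period of block $i+1>K$ costs at most $2\Gamma\sigma_{iL}(\pi^{(i+1)})$.

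Fix $(x,a)$ and let $b_i=\sum_{j\le i}\pi^{(j)}(a\mid x)$, so that $b_i\ge1$ for $i\ge K$. Since $y\le2\log(1+y)$ on $[0,1]$,

$$\sum_{i\ge K}\frac{(b_{i+1}-b_i)^2}{b_i}\le2\sum_{i\ge K}\log\frac{b_{i+1}}{b_i}\le2\log T .$$

Therefore $\sum_{i\ge K}\sigma_{iL}^2(\pi^{(i+1)})\le2K\log T/L$. The Cauchy–Schwarz inequality over the $n$ blocks gives the claim. ∎

Up to logarithms of $T/\delta$, this is the rate $\sqrt{KT\log|\Pi|}$ of EXP4 (Auer et al., 2002). The rule assumes no reward model, and it never randomizes if the policies in $\Pi$ are deterministic.

## 7 Conclusion

The cost of adaptivity in OPE depends on the feedback that the bandit receives. With access to the log, $M$ batches can cost a factor $\sqrt{dM}$ for every estimator. With access only to the CDM estimator, every update rule leaves the fixed-design minimax accuracy intact up to logarithms.

The intervals of Theorem 2 are finite-sample bounds with a large constant, and they do not give a normal limit. We have not determined the optimal power of $\log T$ in that theorem, or the price of exactly two raw batches when the update rule is known.

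## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. Post-contextual-bandit inference. *NeurIPS*, 2021.
- Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- Donoho, D. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
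- Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D., Yu, H., and Zhou, S. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S., and Athey, S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
- Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S., and Khamaru, K. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.
- Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Huh, J. S. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.
- Kallus, N., Saito, Y., and Uehara, M. Optimal off-policy evaluation from multiple logging policies. *ICML*, 2021.
- Kato, M. and Kaneko, Y. Off-policy evaluation of bandit algorithm from dependent samples under batch update policy. arXiv:2010.13554, 2020.
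- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- Lai, T. L. and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *NeurIPS*, 2023.
- Neel, S. and Roth, A. Mitigating bias in adaptive data gathering via differential privacy. *ICML*, 2018.
- Papini, M., Metelli, A. M., Lupo, L., and Restelli, M. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.
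- Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015. arXiv:1410.1228.
- Vakili, S., Scarlett, J., and Javidi, T. Open problem: Tight online confidence intervals for RKHS elements. *COLT*, 2021.
- Veach, E. and Guibas, L. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Zhan, R., Hadad, V., Hirshberg, D., and Athey, S. Off-policy evaluation via adaptive weighting with data from contextual bandits. *KDD*, 2021.
- Zhang, K., Janson, L., and Murphy, S. Inference for batched bandits. *NeurIPS*, 2020.

## Appendix A. Preliminaries

**Lemma 2.** Suppose that the block policies and a function $h$ with $|h|\le B$ are fixed in advance. For each fold $\ell$ and each $r>0$, with probability at least $1-2e^{-r}$,

$$|\xi_\ell(h)-\nu(f^*h)|\le\frac{3\nu(h^2)}{2B}+2Br .$$

*Proof.* For $|u|\le1/2$, Assumption 2 and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

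$$\mathbb E[e^{uY}\mid x,a]\le e^{uf^*+u^2/2}\le1+uf^*+3u^2 .$$

Take $u=\pm h(i,x,a)/(2B)$, average over $(x,a)$, use $1+y\le e^y$, and multiply over the independent blocks. This yields

$$\mathbb E\exp\Big(\pm\frac{\xi_\ell(h)-\nu(f^*h)}{2B}\Big)\le\exp\Big(\frac{3\nu(h^2)}{4B^2}\Big).$$

Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

We condition on the user's independent randomness, so the user is deterministic. We generate $(X_{i\ell},A_{i\ell},Y_{i\ell})$ from $\pi^{(i)}$ and a uniform random seed $U_{i\ell}$, with all seeds independent.

Below, $\nu$, $\xi_\ell$, $m_\ell$, and $\lambda$ denote their values at the end of the run, whether or not it was aborted. Each function $q$ vanishes on the blocks completed after its submission, so those blocks do not affect its residuals.

### Step 1: Deterministic Facts

Every $q$ satisfies $|q|\le1$ and $\nu(q^2)\le\nu(\tilde q^2)=\Lambda$. The function $\lambda$ never decreases. Once the correction of link $\ell$ exceeds $H-1$ in absolute value at a point, it never changes there again. Hence every correction is bounded by $H$ at all times. With $S_\ell=\{|m_\ell|>H-1\}$, we also have

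$$\{\lambda\ge\ell\}\subseteq\bigcup_{j\ge\ell}S_j\qquad(\ell\ge1).\tag{2}$$

Let $u_\ell$ be the number of updates of link $\ell$, and put $u_0=u_{L+1}=0$. Let $h_{\ell j}$ be the increment added at its $j$-th update, and let $\lambda_{\ell j}$ be the function $\lambda$ just before that update. Define $m'_\ell$ alongside $m_\ell$ by

$$m_\ell=\sum_jh_{\ell j},\qquad m'_\ell=\sum_jh_{\ell j}\,\mathbb 1[\lambda_{\ell j}<\ell-1].$$

By monotonicity of $\lambda$, the number $m'_\ell(z)$ is a value that the correction of link $\ell$ took at $z$ at some time. Therefore

$$|m'_\ell|\le H,\qquad m'_\ell=m_\ell\ \text{ on }\{\lambda<\ell-1\},\qquad m'_1=0.\tag{3}$$

These facts hold whatever the outcomes of the checks in the sweeps.

### Step 2: Concentration for Each Fold

We claim that the following event $\mathcal E$ has probability at least $1-\delta$. For every fold $\ell$,

$$|\xi_\ell(h)-\nu(f^*h)|\le\frac{3\nu(h^2)}{2B}+2B\Lambda\,(u_\ell+u_{\ell+1}+1)\tag{4}$$

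holds for $(h,B)=(m_\ell,H)$, for $(h,B)=(m'_{\ell+1},H)$ if $\ell<L$, and for $(h,B)=(q,1)$ with $q$ from any submission.

Fix $\ell$ and condition on the seeds of all other folds. Each sweep ends with an update or an output, so there are at most $k+n$ sweeps. Fold $\ell$ is read only in the checks of links $\ell$ and $\ell+1$.

A *record* is a string of length $k+n$ in which each entry is either blank or names one of these two links and a sign. The *true record* states, for each sweep, whether one of these links was updated and with which sign. It has $u_\ell+u_{\ell+1}$ nonblank entries.

For any record, simulate the entire interaction, including the user. Whenever a sweep reaches link $\ell$ or $\ell+1$, take the outcome of the check from the record. Perform all other checks as usual, with observations generated from the conditioned seeds and the simulated policies.

The simulation never uses the seeds of fold $\ell$. Its policies, its number of blocks, and its at most $k+2$ functions $h$ are therefore fixed. So Lemma 2 applies to the observations generated from the seeds of fold $\ell$ under these policies. For a record with $u$ nonblank entries, we apply it with $r=(u+1)\Lambda$.

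There are at most $(4(k+n))^u$ such records, and $4(k+n)e^{-\Lambda}\le1/3$. Summing over records, functions, and folds, the total failure probability is at most

$$2L(k+2)\,e^{-\Lambda}\sum_{u\ge0}3^{-u}\le9kT\,e^{-\Lambda}\le\delta .$$

By induction over the steps of the interaction, the simulation with the true record coincides with the actual run. This proves the claim. We work on $\mathcal E$ from now on.

### Step 3: An Inequality for Each Link

Suppose that $u_\ell\ge1$. At the $j$-th update of link $\ell$, the absolute residual is

$$\xi_\ell(h_{\ell j})-\xi_{\ell-1}\big(h_{\ell j}\mathbb 1[\lambda_{\ell j}<\ell-1]\big)-\nu\Big(h_{\ell j}\sum_{j'<j}h_{\ell j'}\Big)>\frac{H^2\Lambda}4 .$$

Sum over $j$. Since $2\sum_{j'<j}h_{\ell j}h_{\ell j'}=m_\ell^2-\sum_jh_{\ell j}^2$ and $\nu(h_{\ell j}^2)\le\Lambda$, we obtain

$$\Big(\frac{H^2}4-\frac12\Big)\Lambda u_\ell+\frac12\nu(m_\ell^2)\le\xi_\ell(m_\ell)-\xi_{\ell-1}(m'_\ell).\tag{5}$$

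Let $e_\ell=\nu\{\lambda\ge\ell-1\}$. By (3) and $|f^*|\le1$,

$$\nu\big(f^*(m_\ell-m'_\ell)\big)\le2He_\ell,\qquad \nu\big((m'_\ell)^2\big)\le\nu(m_\ell^2)+H^2e_\ell .$$

Apply (4) to fold $\ell$ with $m_\ell$, and to fold $\ell-1$ with $m'_\ell$. The second application is unnecessary when $\ell=1$. The right-hand side of (5) is then at most

$$\frac72He_\ell+\frac3H\nu(m_\ell^2)+2H\Lambda\,(u_{\ell-1}+2u_\ell+u_{\ell+1}+2).$$

Now use $3/H\le1/4$, $u_\ell\ge1$, and $\nu(m_\ell^2)\ge(H-1)^2\nu(S_\ell)$. This gives

$$\frac{(H-1)^2}4\big(\Lambda u_\ell+\nu(S_\ell)\big)\le8H\big(e_\ell+\Lambda(u_{\ell-1}+u_\ell+u_{\ell+1})\big).$$

Define $z_0=n$ and $z_\ell=\Lambda u_\ell+\nu(S_\ell)$ for $1\le\ell\le L$. We have $e_1\le n$, and (2) gives $e_\ell\le\sum_{j\ge\ell-1}\nu(S_j)$ for $\ell\ge2$. Since $32H/(H-1)^2<1/6$, we conclude that

$$z_\ell\le\frac16\sum_{j=\ell-1}^Lz_j\qquad(1\le\ell\le L).\tag{6}$$

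If $u_\ell=0$, then $z_\ell=0$, so (6) holds in that case too.

### Step 4: The Last Link Is Never Updated

Let $Z=\max_{0\le\ell\le L}2^\ell z_\ell$, which is finite and positive. For $\ell\ge1$, inequality (6) gives

$$2^\ell z_\ell\le\frac{2^\ell}6\sum_{j\ge\ell-1}2^{-j}Z\le\frac23Z .$$

The maximum is therefore attained at $\ell=0$. Hence $Z=n$ and $u_\ell\le n2^{-\ell}/\Lambda$.

Because $\Lambda>1$, the total number of updates is less than $n$, and the run is not aborted. Because $2^L\ge n$, we have $u_L=0$. In particular, $\lambda<L$ everywhere throughout the run.

### Step 5: Accuracy

When an output is produced, all $L$ residuals are at most $H^2\Lambda/4=10^4\Lambda$ in absolute value. For the model $\hat f$ at that time, (1) gives

$$|\nu(\hat fq)-\xi_L(q)|\le10^4L\Lambda .$$

Inequality (4) for fold $L$, with $u_L=0$, gives $|\xi_L(q)-\nu(f^*q)|\le\frac72\Lambda$. The truncation error satisfies

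$$|\nu(f^*(\tilde q-q))|\le\nu\big(|\tilde q|\,\mathbb 1[|\tilde q|>1]\big)\le\nu(\tilde q^2)=\Lambda .$$

Finally, $\langle g,f^*\rangle_t=\sqrt{L/\Lambda}\,\|g\|_t\,\nu(f^*\tilde q)$. Combining these facts,

$$\big|\widehat Q(g)-\langle g,f^*\rangle_t\big|\le\sqrt{L/\Lambda}\,\|g\|_t\,\big(10^4L+\tfrac92\big)\Lambda\le\Gamma\|g\|_t .\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1 Upper Bound

Let the coordinates of $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ span the linear space. Take $(c,g)$ from Lemma 1. Projecting $g$ onto this space in $L^2(N_T)$ preserves the conclusion of the lemma, so we may write $g=w^\top\phi$. Set

$$\widehat R=c+\sum_{t=1}^Tg(X_t,A_t)Y_t .$$

Let $\mathbb E_\tau$ denote expectation given the history at the start of batch $\tau$. With $\phi_t=\phi(X_t,A_t)$ and sums over the periods of that batch, define

$$\zeta_\tau=\sum_t\big(\phi_tY_t-\mathbb E_\tau[\phi_tY_t]\big),\qquad V_\tau=\sum_t\mathbb E_\tau[\phi_t\phi_t^\top].$$

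The vector $\zeta_\tau$ lies in the range of $V_\tau$ almost surely. Its conditional covariance is at most $2V_\tau$, because $\mathbb E[Y^2\mid x,a]\le2$. Hence $\Xi=\sum_\tau\zeta_\tau^\top V_\tau^{+}\zeta_\tau$ has mean at most $2dM$, where $V_\tau^+$ is the pseudoinverse.

Since $\sum_\tau w^\top V_\tau w=\|g\|_T^2$, the Cauchy–Schwarz inequality gives $|w^\top\sum_\tau\zeta_\tau|\le\|g\|_T\sqrt\Xi$. By Lemma 1, the error is at most $\max(1,\sqrt\Xi)\,\omega_T(\pi^{\mathrm e})$ for every $\pi^{\mathrm e}$. Markov's inequality proves (i).

### C.2 Lower Bound

**Step 1: Construction.** Let $D=\lfloor(d-1)/2\rfloor$, and let $X$ be uniform on $\{1,\dots,D\}$. An action is a pair $(b,v)\in\{0,1,2\}\times[-1,1]$. The class $\mathcal F$ consists of the functions

$$f(x,(b,v))=v\,\theta_0+\theta_{b,x}\,\mathbb 1[b\ne0],$$

with all $2D+1$ parameters in $[-1/2,1/2]$. The evaluation policy always plays $(0,1)$, so its value is $\theta_0$.

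Put $\Delta=\sqrt{C\log d/(4J)}\le1/2$. Batch $\tau$ has $DJ2^{\tau-1}$ periods. Let $n_{\tau,x}$ count the occurrences of $x$ in batch $\tau$, and let $J_{\tau,x}=J+n_{1,x}+\dots+n_{\tau,x}$.

The update rule stores numbers $\mu_{1,x}$ and $\mu_{2,x}$, initially zero. Let $b=1$ in odd batches and $b=2$ in even batches. At covariate $x$, the rule plays $(b,v_{\tau,x})$, where

$$v_{\tau,x}=-\mu_{3-b,x}/\Delta,$$

clipped to $[-1,1]$. After the batch, it adds to $\mu_{b,x}$ the increment

$$\eta_{\tau,x}=\frac1{J_{\tau,x}}\sum_{t\in\text{batch }\tau:\ X_t=x}(Y_t-\mu_{b,x}).$$

Draw a uniform sign $s$ and independent variables $\gamma_x\sim\mathcal N(0,1/J)$, and set

$$\theta_0=s\Delta,\qquad\theta_{1,x}=\gamma_x,\qquad\theta_{2,x}=s\gamma_x .$$

We first analyze the *ideal experiment*, in which there is no clipping and no bound on the parameters. We condition on all covariates.

**Step 2: The log is independent of $s$.** We show by induction that, given $s$ and the first $\tau$ batches, the variables $\gamma_x$ are independent with laws

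$$\mathcal N\big(\mu_{1,x}+s\mu_{2,x},\ 1/J_{\tau,x}\big).$$

This holds for $\tau=0$. At the start of batch $\tau$, write $\kappa_x=\gamma_x-\mu_{1,x}-s\mu_{2,x}$. If $X_t=x$ and the noise is $\varepsilon_t$, then

$$Y_t-\mu_{1,x}=\kappa_x+\varepsilon_t\quad(\tau\text{ odd}),\qquad Y_t-\mu_{2,x}=s\kappa_x+\varepsilon_t\quad(\tau\text{ even}).$$

The Gaussian posterior formula shifts the mean of $\gamma_x$ by $\eta_{\tau,x}$ in the first case and by $s\eta_{\tau,x}$ in the second. The new precision is $J_{\tau,x}$. This completes the induction.

In both cases, the vector of residuals at $x$ is conditionally $\mathcal N(0,\ I+\mathbf 1\mathbf 1^\top/J_{\tau-1,x})$, independently across $x$. This law does not involve $s$, so the whole log is independent of $s$. Every estimator therefore satisfies

$$\mathbb P\big(|\widehat R-\theta_0|\ge\Delta\big)\ge1/2.\tag{7}$$

The same calculation shows that, given the covariates, the increments $\eta_{\tau,x}$ are independent centered normal variables with

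$$\operatorname{Var}(\eta_{\tau,x})=\frac{n_{\tau,x}}{J_{\tau-1,x}J_{\tau,x}}=\frac1{J_{\tau-1,x}}-\frac1{J_{\tau,x}} .\tag{8}$$

**Step 3: Exceptional events.** We exclude three events.

- Some $n_{\tau,x}$ lies outside $[J2^{\tau-2},J2^\tau]$. By the Chernoff bound, this has probability at most $2D\sum_\tau\exp(-J2^{\tau-1}/8)$.
- Some $|\mu_{b,x}|$ exceeds $\Delta$ during the run. By (8), each of these $2D$ Gaussian walks has total variance at most $1/J$. The maximal inequality bounds the probability by $4D\exp(-J\Delta^2/2)=4Dd^{-C/8}$.
- Some $|\gamma_x|$ exceeds $1/2$. This has probability at most $2De^{-J/8}$.

For a large absolute constant $C$, these probabilities sum to at most $0.1$. Outside these events, $f^*\in\mathcal F$ and the ideal experiment coincides with the actual one.

Outside the first event, $J_{\tau,x}\le J2^{\tau+1}$, so (8) gives $\operatorname{Var}(\eta_{\tau,x})\ge2^{-\tau-3}/J$. Given such covariates,

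$$W=\sum_{\tau=2}^{M-1}\sum_{x=1}^D\frac{\eta_{\tau,x}^2}{\operatorname{Var}(\eta_{\tau,x})}$$

has the chi-squared law with $D(M-2)$ degrees of freedom. The Chernoff bound gives $\mathbb P\big(W<D(M-2)/1000\big)\le(e/1000)^{1/2}<0.06$. We exclude this event as well.

**Step 4: The benchmark is small.** Let $f,f'\in\mathcal F$ have parameter differences $\vartheta_0$ and $\vartheta_{b,x}$. Then

$$\|f-f'\|_T^2=\sum_{\tau=1}^M\sum_{x=1}^DJ2^{\tau-1}\big(v_{\tau,x}\vartheta_0+\vartheta_{b(\tau),x}\big)^2 .$$

For $2\le\tau\le M-1$, batches $\tau-1$ and $\tau+1$ use the same $b$, and $v_{\tau+1,x}-v_{\tau-1,x}=-\eta_{\tau,x}/\Delta$. Their two terms at $x$ therefore sum to at least $J2^{\tau-3}\vartheta_0^2\eta_{\tau,x}^2/\Delta^2$. Each batch occurs in at most two such pairs, so

$$\|f-f'\|_T^2\ge\frac{\vartheta_0^2}{\Delta^2}\sum_{\tau=2}^{M-1}\sum_{x=1}^DJ2^{\tau-4}\eta_{\tau,x}^2\ge\frac{\vartheta_0^2\,W}{128\,\Delta^2}.$$

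Hence $\omega_T(\pi^{\mathrm e})^2\le128\Delta^2/W$. Since $D\ge d/4$ and $M-2\ge M/3$, we obtain $\Delta\ge c_0\sqrt{dM}\,\omega_T(\pi^{\mathrm e})$ for an absolute constant $c_0>0$.

Together with (7), this shows that, with probability at least $0.5-0.1-0.06>1/3$, we have $f^*\in\mathcal F$ and the error in the actual experiment is at least $c_0\sqrt{dM}\,\omega_T(\pi^{\mathrm e})$. This probability is an average over $(s,\gamma)$, so some fixed $f^*\in\mathcal F$ has the same lower bound. This proves (ii). ∎
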